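\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{Limits on the Ambiguity Radius and Sample Size in Data-Driven Distributionally Robust Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributionally robust Model Predictive Control scheme of Mark and Liu multiplies the empirical covariance of $N_s$ samples by a radius $\kappa$, so that it dominates the true covariance with confidence $1-\beta$. We study how far $\kappa$ and $N_s$ can be reduced, uniformly over zero-mean disturbances in $\R^n$ whose whitened version is sub-Gaussian with variance proxy $\sigma^2$. We construct control problems of size polynomial in $n$ whose optimal disturbance feedback aligns a predicted input constraint with a nearly worst direction of any well-conditioned covariance estimate. For $\beta\le1/4$ and $L=4\log(e\sigma)$, we prove that the smallest $d$, independent of $n$ and $N_s$, for which $\kappa=(1-(\sigma\sqrt n+d)/\sqrt{N_s})^{-2}$ is admissible has order $\sigma\sqrt{L\log(L/\beta)}$. The best previous bound has order $\sigma L+\sigma\sqrt{L\log(1/\beta)}$. The least sample size admitting a finite radius has order $\sigma^2(n+L\log(n/\beta))$. In the example of Mark and Liu it is exactly $11$, where their condition asks for $516$.
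\end{abstract}

\section{Introduction}
Stochastic model predictive control (MPC) tightens its constraints according to the covariance $\Sigma$ of the disturbance. If only samples are available, distributionally robust MPC (DR-MPC) can use a moment-based ambiguity set \cite{delage,coppens}, which amounts to replacing $\Sigma$ by a multiple $\kappa\hat\Sigma$ of the empirical covariance. Mark and Liu \cite{mark} combine this set with an optimized disturbance feedback. They give a radius $\kappa$ for which $\Sigma\le\kappa\hat\Sigma$ holds with confidence $1-\beta$, provided that $N_s$ exceeds a threshold of order $\sigma^4(n+\log(1/\beta))$. Their tightening is proportional to $\sqrt\kappa$ and their performance bound to $\kappa$.

There are two ways in which one might reduce the radius. The first is to give up the matrix inequality, since the controller evaluates the covariance in only finitely many directions. The second is to use a better lower bound on the smallest eigenvalue of a sample covariance matrix.

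The second subject is well developed. Write $L=4\log(e\sigma)$. The bounds of \cite{oliveira,jeong} reduce the threshold to order $\sigma^2L(n+\log(1/\beta))$, and \cite{chafai} identifies the limiting eigenvalue under a concentration assumption on projections. The closest work is that of Webb and Lynch-Davies \cite{webb}. In our notation, they bound the extreme singular values of the whitened data matrix by the sharp leading terms $\sqrt{N_s}\pm\sigma\sqrt n$, with a correction of order $\sigma L$ and fluctuations of order $\sigma\sqrt{L\log(1/\beta)}$.

\subsubsection*{Contribution}
We establish limits for both approaches.

Theorem \ref{thm:mpc} constructs DR-MPC problems with horizon two and only input bounds, whose solution carries out a power iteration on the covariance estimate. Suppose that $n\to\infty$ and $\sigma^2n/N_s\to\alpha\in(0,1)$. Then, for every fixed $\kappa<(1-\sqrt\alpha)^{-2}$, there are problems with $O(n^2\log n)$ inputs whose optimal predicted policy violates the tightened constraints of the true covariance with probability tending to one (Corollary \ref{cor:mpc}). For the same number of directions fixed in advance, any $\kappa>1$ would suffice.

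For the smallest singular value, Theorem \ref{thm:radius} lowers the correction of \cite{webb} from order $\sigma L$ to order $\sigma\sqrt{L\log L}$. It also shows that no dimension-free correction of smaller order exists. The leading term is that of \cite{webb}, and we do not treat the largest singular value. Theorem \ref{thm:samples} determines the minimum sample size up to an absolute factor for $\beta\le1/4$. For $n=2$ and $\sigma=1$ it gives the exact worst-case probability of a singular estimate.

Our upper bound uses the barrier method of \cite{bss}, which was applied to random matrices in \cite{sv,yaskov,chafai}. The improvement comes from softening the pole of the barrier by an exponential term. This is related to the view of barriers as regularizers \cite{alo} and to hybrid regularizers in online learning \cite{zimmert}. That a convex program can be designed to compute a prescribed map is familiar from inverse parametric optimization \cite{hempel}. Here the program has to be a DR-MPC problem of polynomial size, and its parameter is the covariance estimate.

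Section \ref{sec:prelim} fixes the setting and Section \ref{sec:mpc} constructs the control problems. Section \ref{sec:theory} proves the bounds on the radius and the sample size, which Section \ref{sec:example} evaluates numerically.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Notation}
Inequalities between symmetric matrices refer to the semidefinite order. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_U^2=x^\top Ux$. The unit vectors of $\R^n$ are $e_1,\dots,e_n$, and $t_+=\max\{t,0\}$. The relation $f\asymp g$ means that $f/g$ lies between two positive absolute constants. The standard normal tail function is $\bar\Phi$.

\subsection{Problem setting}
Consider the system
\[
x(k+1)=Ax(k)+Bu(k)+Ew(k),
\]
where the $w(k)\in\R^n$ are i.i.d.\ with mean zero and covariance $\Sigma>0$. The ambiguity set consists of all zero-mean distributions with covariance at most $U$. In \cite{mark},
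\[
U=\kappa\hat\Sigma,\qquad \hat\Sigma=N_s^{-1}\sum_{i=1}^{N_s}\hat w^i(\hat w^i)^\top ,
\]
with i.i.d.\ samples $\hat w^i$.

We need only a special case of the DR-MPC problem of \cite{mark}. The horizon is two, the initial state is $x_0=0$, and each of the constraints $\pm u_i\le1$ is imposed at level $p\in(0,1)$. The predicted inputs are $u_0=v_0$ and $u_1=v_1+Mw_0$. Let $m_i^\top$ be the rows of $M$ and $c_p=\sqrt{p/(1-p)}$. The problem reads
\begin{subequations}\label{eq:mpc}
\begin{align}
\min_{v_0,v_1,M}\;&\E_U\Big\{\|x_2\|_P^2+\sum_{t=0}^1\big(\|x_t\|_Q^2+\|u_t\|_R^2\big)\Big\}\\
\text{s.t. }\;&|v_{0,i}|\le1,\quad |v_{1,i}|+c_p\|m_i\|_U\le1\quad\forall i.\label{eq:soc}
\end{align}
\end{subequations}
Here $\E_U$ refers to independent zero-mean disturbances with covariance $U$. By \cite[Thm.~3.1]{calafiore}, \eqref{eq:soc} is equivalent to the chance constraints holding for every such distribution.

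We call a solution \emph{valid} if it satisfies \eqref{eq:soc} with $\Sigma$ in place of $U$. The inequality $\Sigma\le U$ guarantees validity.

\subsection{Data-driven ambiguity set}
\begin{definition}
For $\sigma\ge1$, let $\mathcal S_n(\sigma)$ be the set of distributions of vectors $\xi\in\R^n$ with $\E\xi=0$, $\E\xi\xi^\top=I$ and
\[
\E e^{v^\top\xi}\le e^{\sigma^2\|v\|^2/2}\quad\forall v\in\R^n.
\]
A number $\kappa$ is \emph{admissible} if $\PP(\Sigma\le\kappa\hat\Sigma)\ge1-\beta$ whenever $\xi=\Sigma^{-1/2}w$ has a distribution in $\mathcal S_n(\sigma)$.
\end{definition}
Admissibility is unaffected by a linear change of coordinates, so from now on $\Sigma=I$ and $w=\xi$.

Let $N^*(n,\sigma,\beta)$ be the least $N_s$ for which a finite admissible radius exists. Let $d^*(\sigma,\beta)$ be the infimum of all $d\ge0$ such that
\begin{equation}\label{eq:radius}
\kappa=\Big(1-\frac{\sigma\sqrt n+d}{\sqrt{N_s}}\Big)^{-2}
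\end{equation}
is admissible for all $n,N_s$ with $\sqrt{N_s}>\sigma\sqrt n+d$. Throughout, $L=4\log(e\sigma)\ge4$.

The \emph{thinned Gaussian} is distributed as $\mathcal N(0,\sigma^2I)$ with probability $\sigma^{-2}$ and equals zero otherwise. Its moment generating function is $1-\sigma^{-2}+\sigma^{-2}e^{\sigma^2\|v\|^2/2}$, so it belongs to $\mathcal S_n(\sigma)$.

\begin{lemma}\label{lem:quad}
If $\xi$ has a distribution in $\mathcal S_n(\sigma)$ and $G,H\ge0$, then
\begin{align}
&\E\{\xi^\top H\xi\,(\xi^\top G\xi-\sigma^2\tr G)_+\}\nonumber\\
&\qquad\le3\sigma^2\tr H\,\big(\sqrt L\|G\|_F+L\|G\|\big),\label{eq:q1}\\
&\E\{\xi^\top H\xi\;\xi^\top G\xi\}\le5\sigma^2\tr H\,\big(\tr G+L\|G\|\big).\label{eq:q2}
\end{align}
\end{lemma}
\begin{proof}
By linearity we may take $H=vv^\top$ with $\|v\|=1$, and we may assume $G\ne0$. The main theorem of \cite{hsu} states that, for $t>0$,
\[
\PP\big(\xi^\top G\xi>\sigma^2(\tr G+2\|G\|_F\sqrt t+2\|G\|t)\big)\le e^{-t}.
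\]
Hence the variable
\[
X=\frac{(\xi^\top G\xi-\sigma^2\tr G)_+}{2\sigma^2(\sqrt L\|G\|_F+L\|G\|)}
\]
satisfies $\PP(X>s)\le e^{-sL}$ for $s\ge1$. Integration gives $\E(X-1)_+^2\le2e^{-L}/L^2$. Similarly, $\PP(|v^\top\xi|>t)\le2e^{-t^2/(2\sigma^2)}$ gives $\E(v^\top\xi)^4\le16\sigma^4$. By the Cauchy--Schwarz inequality,
\[
\E\{(v^\top\xi)^2X\}\le1+4\sqrt2\,\sigma^2e^{-L/2}/L\le3/2,
\]
which proves \eqref{eq:q1}. Then \eqref{eq:q2} follows from $2\sqrt L\|G\|_F\le\tr G+L\|G\|$.
\end{proof}

\section{A worst case for distributionally robust MPC}
\label{sec:mpc}
This section is deterministic and applies to any method of estimating $U$. Fix $\Gamma\ge1$ and let
\[
\mathcal U=\{U:\Gamma^{-1}I\le U\le\Gamma I\}.
\]

\subsection{System and cost function}
We first show that \eqref{eq:mpc} can evaluate a sequence of projections. The map $\proj_U(t)=t/\max\{1,\|t\|_U\}$ is the metric projection onto the unit ball in the norm $\|\cdot\|_U$.

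\begin{definition}
A \emph{network} of size $J$ consists of vectors $h_i\in\R^n$, $1\le i\le J$, and scalars $\omega_{ij}$, $j<i$, none of which depend on $U$. Its \emph{nodes} are defined recursively by
\[
y_i(U)=\proj_U\Big(h_i+\sum_{j<i}\omega_{ij}y_j(U)\Big).
\]
\end{definition}

\begin{proposition}\label{prop:net}
For every network of size $J$ there are instances of \eqref{eq:mpc}, indexed by $\zeta\in(0,1)$, with $J$ inputs and $n+J$ states and the following property. For each $U\in\mathcal U$ the solution is unique and has $v_0=v_1=0$, and $c_pm_i\to y_i(U)$ uniformly on $\mathcal U$ as $\zeta\to0$.
\end{proposition}
\begin{proof}
Let $\Omega$ be the strictly lower triangular matrix with entries $\omega_{ij}$, and put
\begin{gather*}
\Xi=\diag(\zeta^{1/2},\dots,\zeta^{J/2}),\qquad\Lambda=\Xi(I-\Omega),\\
C=c_p^{-1}\Xi[h_1,\dots,h_J]^\top .
\end{gather*}
Choose
\[
A=\begin{bmatrix}0&0\\-2C&0\end{bmatrix},\quad
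B=\begin{bmatrix}0\\\Lambda\end{bmatrix},\quad
E=\begin{bmatrix}I\\0\end{bmatrix},
\]
with $Q=I$, $R=\Lambda^\top\Lambda$ and $P=\diag(I+4C^\top C,I)$.

The weights are positive definite, $A$ is nilpotent, $E$ has full column rank, and $A^\top PA+Q=P$. Thus the assumptions of \cite{mark} hold with terminal gain $K=0$ and the whole state space as terminal set.

We have $x_1=(w_0,\Lambda v_0)$ and $x_2=(w_1,\Lambda u_1-2Cw_0)$. Moreover,
\[
\|\Lambda u_1\|^2+\|\Lambda u_1-2Cw_0\|^2=2\|\Lambda u_1-Cw_0\|^2+2\|Cw_0\|^2 .
\]
Write $\tilde y_i=c_pm_i$ and $t_i=h_i+\sum_{j<i}\omega_{ij}\tilde y_j$. Up to a constant, the cost is
\[
2\|\Lambda v_0\|^2+2\|\Lambda v_1\|^2+2c_p^{-2}\sum_{i=1}^J\zeta^i\|\tilde y_i-t_i\|_U^2 ,
\]
which is strictly convex. Setting $v_0=v_1=0$ preserves feasibility, so these values are optimal. The remaining constraints are $\|\tilde y_i\|_U\le1$.

Replace one optimal $\tilde y_i$ by $\proj_U(t_i)$. The terms of the sum with index below $i$ do not change. Those with index above $i$ are $O(\zeta^{i+1})$, uniformly over $\mathcal U$ and the feasible set. The projection inequality and optimality give
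\begin{align*}
\|\tilde y_i-\proj_U(t_i)\|_U^2
&\le\|\tilde y_i-t_i\|_U^2-\|\proj_U(t_i)-t_i\|_U^2\\
&=O(\zeta).
\end{align*}
Since $\proj_U$ is nonexpansive in $\|\cdot\|_U$, induction on $i$ yields $\tilde y_i=y_i(U)+O(\sqrt\zeta)$.
\end{proof}

\subsection{Optimal disturbance feedback}
\begin{theorem}\label{thm:mpc}
Let $n\ge1$, $\Gamma\ge1$ and $p,\epsilon\in(0,1)$, and put
\[
T=\lceil6\Gamma^2\epsilon^{-1}\log(4n\Gamma^2/\epsilon)\rceil,\quad J=n+2n(n+1)T.
\]
There is one instance of \eqref{eq:mpc}, with $J$ inputs and $n+J$ states, whose unique solution satisfies $v_0=v_1=0$ and
\begin{equation}\label{eq:align}
\frac1{(1+\epsilon)\lmin(U)}\le c_p^2\max_i\|m_i\|^2\le\frac1{\lmin(U)}
\end{equation}
for every $U\in\mathcal U$. In particular, for $\Sigma=I$ the solution is valid only if $\Sigma\le(1+\epsilon)U$.
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:soc}. For the lower bound we build a network.

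Let $\nu(t)=t/\|t\|_U$. If $\|t\|_U\ge1/s$, then $\nu(t)=\proj_U(st)$. One node therefore evaluates $\nu$ at any argument that is bounded away from zero.

Let $a$ be a node with $\|a\|_U=1$. For a vector $h$ and $t=a^\top Uh$, Taylor expansion gives
\begin{multline*}
\nu(a+\eta h)=a+\eta(h-ta)\\
+\eta^2\big(-th+\tfrac12(3t^2-\|h\|_U^2)a\big)+O(\eta^3),
\end{multline*}
uniformly over $U\in\mathcal U$, $a$ and bounded $h$. For small $\eta>0$ define
\begin{align*}
b&=\frac1{2\eta^2}\sum_{j=1}^n\big[\nu(a+\eta e_j)+\nu(a-\eta e_j)-2a\big],\\
b'&=\eta^{-1}\big[\nu(a+\eta b)-a\big],\qquad a^+=\nu(2\Gamma a+b').
\end{align*}
This uses $2n+2$ new nodes.

Since $\sum_j(a^\top Ue_j)e_j=Ua$, we have $b=-Ua+\vartheta a+O(\eta)$ with a bounded scalar $\vartheta$. Consequently
\[
b'=b-(a^\top Ub)a+O(\eta)=-Ua+\|Ua\|^2a+O(\eta),
\]
and
\begin{equation}\label{eq:power}
a^+=\nu\big((sI-U)a\big)+O(\eta),
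\end{equation}
where $s=2\Gamma+\|Ua\|^2\in[2\Gamma,3\Gamma]$. Here $\|(sI-U)a\|_U\ge\Gamma$, so all arguments of $\nu$ are bounded away from zero.

Start one chain at each of $\nu(e_1),\dots,\nu(e_n)$ and apply this step $T$ times. The resulting network has size $J$. As $\eta\to0$, its chains converge uniformly on $\mathcal U$ to those given by \eqref{eq:power} without the remainder.

Let $\lambda_1=\lmin(U)$. A unit eigenvector for $\lambda_1$ has a coordinate $i$ whose square is at least $1/n$. The last node $a$ of the $i$-th limiting chain is proportional to $\pi(U)e_i$, where
\[
\pi(\lambda)=\prod_{l=1}^T\frac{s_l-\lambda}{s_l-\lambda_1},\qquad s_l\in[2\Gamma,3\Gamma].
\]
Thus $\|\pi(U)e_i\|^2\ge1/n$. For $(1+\epsilon/4)\lambda_1\le\lambda\le\Gamma$ we have $0\le\pi(\lambda)\le e^{-T\epsilon/(12\Gamma^2)}$. Splitting the spectrum at $(1+\epsilon/4)\lambda_1$ gives
\[
\frac{a^\top Ua}{\|a\|^2}\le\Big(1+\frac\epsilon4\Big)\lambda_1+n\Gamma e^{-T\epsilon/(6\Gamma^2)}\le\Big(1+\frac\epsilon2\Big)\lambda_1 .
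\]
Since $a^\top Ua=1$, this means $\|a\|^2\ge1/((1+\epsilon/2)\lambda_1)$. We obtain \eqref{eq:align} by choosing first $\eta$, and then $\zeta$ in Proposition \ref{prop:net}, sufficiently small.
\end{proof}

\begin{remark}
The instance has badly conditioned weights, and the theorem concerns the predicted policy returned by \eqref{eq:mpc}. It does not exclude smaller radii for restricted classes of systems, for modified schemes, or for closed-loop guarantees alone.
\end{remark}

\section{Theoretical properties}
\label{sec:theory}
\subsection{A softened barrier}
The usual barrier for a matrix $S>0$ is $\tr G$ with $G=S^{-1}$. When a few eigenvalues approach the pole, the term $L\|G\|$ in \eqref{eq:q1} dominates $\sqrt L\|G\|_F$. To prevent this, we allow these eigenvalues to be raised at a price.

Fix $g>0$ and let $\bar r=g\log L$. For $t<\log L$ and $r<\bar r$ define
\begin{align*}
\psi(t)&=\frac{L^2}{L-e^t}=\sum_{j\ge0}L^{1-j}e^{jt},\\
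\chi(r)&=g^{-1}\big[\psi(r/g)-\psi(0)-\psi'(0)r/g\big].
\end{align*}
The function $\chi$ is nonnegative and strictly convex. Both $\chi$ and $\chi'$ increase from $0$ to $\infty$ on $[0,\bar r)$.

Differentiation gives $\psi'(0)\le2$ and $\psi''=\psi'\sqrt{1+4\psi'/L}$. If $\chi'(r)=\gamma^2$ with $\gamma\ge1/g$, then $\psi'(r/g)\le3g^2\gamma^2$, and therefore
\begin{equation}\label{eq:chi}
\chi''(r)\le11\gamma^2\big(1/g+\gamma/\sqrt L\big).
\end{equation}

For symmetric $S>-\bar rI$, let
\[
F(S)=\min\{\tr D^{-1}+\tr\chi(V):D-V=S\},
\]
where $D>0$ and $V<\bar rI$. This problem is convex, since trace functions of convex functions are convex.

For each $\lambda>-\bar r$ the equation $\chi'(r)^{-1/2}-r=\lambda$ has a unique root $r\in(0,\bar r)$, which depends smoothly on $\lambda$. Applying this map to the eigenvalues of $S$ gives a feasible commuting pair $(D,V)$ with
\[
\chi'(V)=G^2,\qquad G:=D^{-1}.
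\]
This pair is stationary and hence optimal. Write $\phi=\|G\|_F$. We read off the following properties:
\begin{itemize}
\item $F$ is nonincreasing in the semidefinite order.
\item $F(S)\ge\tr G\ge\phi$, and $F(tI)\le n/t$ for $t>0$.
\item The derivative of $\ell\mapsto F(S-\ell I)$ at $0$ is $\phi^2$.
\item $F(S)\to\infty$ as $\lmin(S)\downarrow-\bar r$.
\end{itemize}

\begin{lemma}\label{lem:step}
Let $S>-\bar rI$, let $\xi$ have a distribution in $\mathcal S_n(\sigma)$, and put $\Delta=[F(S)-F(S+\xi\xi^\top)]/\phi^2$. Then
\[
\E e^{-\Delta/g}\le\exp\Big(\frac{-1/g}{1+\sigma^2F(S)+320\sigma^2(L/g+\sqrt L\phi)}\Big).
\]
\end{lemma}
\begin{proof}
Let $\theta=1/g+\phi/\sqrt L$, and let $\Pi$ project onto the eigenspaces of $G$ with eigenvalue above $\theta$. Put $G_1=G\Pi$ and $G_0=G-G_1$. Then
\begin{equation}\label{eq:split}
\phi^2\le L\theta^2,\ \ \tr\Pi\le L,\ \ \tr G_1\le\phi^2/\theta,\ \ \|G_0\|\le\theta .
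\end{equation}

\emph{Step 1: a feasible pair after the update.}
Let $\xi_1=\Pi\xi$, $Y=\xi^\top G_0\xi$ and $0\le c\le1/(1+Y)$. Then $t=c/(1-cY)$ lies in $[0,1]$ and satisfies $c=t/(1+tY)$. Set
\[
D'=D+t\xi\xi^\top-c\xi_1\xi_1^\top,\qquad V'=V-c\xi_1\xi_1^\top ,
\]
so that $D'-V'=S+t\xi\xi^\top\le S+\xi\xi^\top$.

Partition $D'$ according to the kernel (index $0$) and the range (index $1$) of $\Pi$. The Sherman--Morrison formula gives
\begin{gather*}
(D'_{00})^{-1}=G_0-cG_0\xi\xi^\top G_0,\\
(D'_{00})^{-1}D'_{01}=cG_0\xi\xi_1^\top .
\end{gather*}
The Schur complement of $D'_{00}$ is $D_{11}+(t-c-tcY)\xi_1\xi_1^\top=D_{11}$. Hence $D'>0$, and block inversion gives
\begin{equation}\label{eq:D}
\tr(D')^{-1}=\tr G-c\,\xi^\top G_0^2\xi+c^2\,\xi^\top G_0^2\xi\;\xi^\top G_1\xi .
\end{equation}

For $s\ge0$ we have $e^{-syy^\top}\le I-(s-\frac12s^2\|y\|^2)yy^\top$. The Golden--Thompson inequality $\tr e^{X_1+X_2}\le\tr(e^{X_1}e^{X_2})$ thus yields
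\[
\tr f(V-yy^\top)\le\tr f(V)-y^\top f'(V)y+\tfrac12\|y\|^2y^\top f''(V)y
\]
for $f(r)=e^{sr}$. For affine $f$ this is an equality. By the series for $\psi$, it therefore holds for $f=\chi$.

On the range of $\Pi$ the eigenvalues of $G$ lie in $[1/g,\phi]$, so \eqref{eq:chi} gives $\chi''(V)\le11\theta G^2$ there. Taking $y=\sqrt c\,\xi_1$, we get
\begin{equation}\label{eq:V}
\tr\chi(V')\le\tr\chi(V)-c\,\xi^\top G_1^2\xi+6\theta c^2\|\xi_1\|^2\xi^\top G^2\xi .
\end{equation}
Add \eqref{eq:D} and \eqref{eq:V} and use the monotonicity of $F$, which also gives $\Delta\ge0$. The result is
\begin{equation}\label{eq:det}
\Delta\ge\Delta_0:=(cq-c^2Z)_+ ,
\end{equation}
where $q=\xi^\top G^2\xi/\phi^2$ and
\[
Z=\phi^{-2}\,\xi^\top G_1\xi\;\xi^\top G_0^2\xi+6\theta q\,\xi^\top\Pi\xi .
\]

\emph{Step 2: expectations.}
We have $\E q=1$. Apply \eqref{eq:q2} with $(H,G)$ equal to $(G^2,G^2)$, $(G_1,G_0^2)$ and $(G^2,\Pi)$, and apply \eqref{eq:q1} with $(G^2,G_0)$. By \eqref{eq:split},
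\begin{gather*}
\E q^2\le7\sigma^2L,\qquad \E Z\le70\sigma^2L\theta,\\
\E\{q(Y-\sigma^2\tr G_0)_+\}\le6\sigma^2L\theta .
\end{gather*}
Put $b=1+\sigma^2F(S)$, $z=80\sigma^2L\theta$ and $\bar c=1/(b+2z)$. In \eqref{eq:det} choose $c=\min\{\bar c,1/(1+Y)\}$. Since $1/\bar c\ge1+\sigma^2\tr G_0$,
\[
c\ge\bar c-\bar c^2(Y-\sigma^2\tr G_0)_+ .
\]
It follows that $\E\Delta_0\ge\bar c-76\sigma^2L\theta\bar c^2$. Also $0\le\Delta_0\le\bar cq$, so $\E\Delta_0^2/(2g)\le4\sigma^2L\theta\bar c^2$.

Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we obtain
\[
\E e^{-\Delta/g}\le1-(\bar c-z\bar c^2)/g .
\]
Finally, $\bar c-z\bar c^2=(b+z)/(b+2z)^2\ge1/(b+4z)$, and the claim follows from $1-x\le e^{-x}$.
\end{proof}

\subsection{Ambiguity radius}
\begin{theorem}\label{thm:radius}
For all $n,N_s\ge1$, $\sigma\ge1$, $\beta\in(0,1)$ and every distribution in $\mathcal S_n(\sigma)$, with probability at least $1-\beta$,
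\begin{equation}\label{eq:main}
\sqrt{N_s\lmin(\hat\Sigma)}\ge\sqrt{N_s}-\sigma\sqrt n-340\,\sigma\sqrt{L\log(L/\beta)} .
\end{equation}
Moreover, for $\beta\le1/4$,
\begin{equation}\label{eq:dstar}
\frac1{20}\le\frac{d^*(\sigma,\beta)}{\sigma\sqrt{L\log(L/\beta)}}\le340 .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Upper bound.}
Let $\tau=320\sigma^2L/g$, $K_0=320\sigma\sqrt L$ and $\rho(S)=1/(1+\tau+\sigma^2F(S))$. For $a\ge0$ and $S\ge0$ define
\[
W_a(S)=\sup_{\ell<\lmin(S)+\bar r}\{\ell+a\rho(S-\ell I)\}.
\]
This function is finite and lower semicontinuous in $S$, and $W_a(S)\ge W_0(S)=\lmin(S)+\bar r$.

Let $a_j=(\sqrt j-K_0-1)_+^2$. We claim that for $j\ge1$,
\begin{equation}\label{eq:super}
\E e^{-W_{a_{j-1}}(S+\xi\xi^\top)/g}\le e^{-W_{a_j}(S)/g}.
\end{equation}
Write $a=a_j$ and $a'=a_{j-1}$. If $W_a(S)=W_0(S)$, then \eqref{eq:super} follows from the monotonicity of $\lmin$.

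Otherwise the supremum is attained at an interior point $\ell$, because the expression in braces tends to $-\infty$ at the left end and to $W_0(S)$ at the right end. Evaluate $F,\rho,\phi,\Delta$ at $S-\ell I$. Stationarity gives
\begin{equation}\label{eq:foc}
a\sigma^2\rho^2\phi^2=1 .
\end{equation}
Since $1/\rho\ge\sigma^2F\ge\sigma^2\phi$, this forces $a\ge\sigma^2\ge1$.

Keep the same $\ell$ after the update. Convexity of $\rho$ as a function of $F$, together with \eqref{eq:foc}, gives
\begin{equation}\label{eq:incr}
W_{a'}(S+\xi\xi^\top)-W_a(S)\ge\frac{a'}a\Delta-(a-a')\rho .
\end{equation}
By \eqref{eq:foc}, the denominator in Lemma \ref{lem:step} equals $(1+K_0/\sqrt a)/\rho$. As $a'/a\le1$, Jensen's inequality yields
\begin{equation}\label{eq:jensen}
\E e^{-a'\Delta/(ag)}\le\exp\Big(-\frac\rho g\,\frac{a'}{a+K_0\sqrt a}\Big).
\end{equation}
The map $j\mapsto a_j$ is convex, with derivative $(1-(K_0+1)/\sqrt j)_+$. Using $a\ge1$, we get
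\[
a-a'\le\frac{\sqrt a}{\sqrt a+K_0+1}\le\frac a{a+K_0\sqrt a+1}.
\]
This rearranges to $a-a'\le a'/(a+K_0\sqrt a)$. Together with \eqref{eq:incr} and \eqref{eq:jensen}, it proves \eqref{eq:super}.

Apply \eqref{eq:super} once for each sample, starting from $S=0$ and $j=N_s$. By Markov's inequality, with probability at least $1-\beta$,
\[
N_s\lmin(\hat\Sigma)\ge W_{a_{N_s}}(0)-g\log(L/\beta).
\]
Put $d_1=\sqrt{N_s}-K_0-1-\sigma\sqrt n$ and $d_2=\sigma\sqrt{320L\log(L/\beta)}$. Since $K_0+1+d_2\le340\sigma\sqrt{L\log(L/\beta)}$, inequality \eqref{eq:main} is trivial unless $d_1>d_2$.

In that case take $\ell=-\sigma\sqrt n\,d_1/(1+\tau)$. The bound $F(tI)\le n/t$ gives $W_{a_{N_s}}(0)\ge d_1^2/(1+\tau)$. Now choose $g$ so that $\tau=d_2/(d_1-d_2)$. Then
\[
N_s\lmin(\hat\Sigma)\ge\frac{d_1^2}{1+\tau}-\frac{d_2^2}\tau=(d_1-d_2)^2 .
\]
This proves \eqref{eq:main} and the upper bound in \eqref{eq:dstar}.

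\emph{Lower bound.}
We use independent copies of a sparse variable of the kind considered in \cite{jeong}. Let $u=\max\{3,4\log\sigma\}$, so that $u\ge3L/7$, and let $p_0=1/(\sigma^2u)\le1/3$. Each coordinate of $\xi$ takes the values $\pm p_0^{-1/2}$ with probability $p_0/2$ each, and is zero otherwise.

Its moment of order $2m$ is $(\sigma^2u)^{m-1}$, which is at most the Gaussian moment $\sigma^{2m}(2m-1)!!$. For $u=3$ this follows from $(2m-1)!!\ge3^{m-1}$. For $u=4\log\sigma$ it follows from
\[
\frac{u^{m-1}}{(2m-1)!!}\le\frac{(u/2)^{m-1}}{(m-1)!}\le e^{u/2}=\sigma^2 .
\]
By symmetry and independence, the distribution of $\xi$ lies in $\mathcal S_n(\sigma)$.

Let $t=\log(n/\beta)\ge\log4$ and $N_0=\lfloor\frac23\sigma^2ut\rfloor$. Since $\sigma^2ut\ge4$, we have $N_0\ge\frac5{12}\sigma^2ut$. Since $1-p_0\ge e^{-5p_0/4}$,
\[
n(1-p_0)^{N_0}\ge n(\beta/n)^{5/6}\ge4^{1/6}\beta\ge5\beta/4 .
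\]
Thus, with probability at least $1-e^{-5\beta/4}>\beta$, some coordinate vanishes in all of the first $N_0$ samples. In that event $\hat\Sigma$ is singular. For every $n$ we conclude that
\begin{equation}\label{eq:coupon}
N^*>N_0\ge\tfrac5{12}\sigma^2u\log(n/\beta).
\end{equation}

Now take $n=\lfloor u/3\rfloor$. Then $L/14\le n\le ut/4$, which also gives $\log(L/\beta)\le3t$. No radius of the form \eqref{eq:radius} is admissible for $N_s=N_0$. Therefore
\[
d^*\ge\sqrt{N_0}-\sigma\sqrt n\ge\tfrac17\sigma\sqrt{ut}\ge\tfrac1{20}\sigma\sqrt{L\log(L/\beta)} .\qedhere
\]
\end{proof}

\begin{remark}
For fixed $\beta\le1/4$ and large $\sigma$, the optimal dimension-free correction has order $\sigma\sqrt{\log\sigma\,\log\log\sigma}$. The lower bound uses $n\asymp L$, so a correction that depends on $n$ may be smaller in other dimensions. The constant $340$ is not optimized and is not intended for numerical use.
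\end{remark}

\subsection{Sample size}
\begin{theorem}\label{thm:samples}
Let $n\ge1$, $\sigma\ge1$ and $0<\beta\le1/4$.
\begin{enumerate}
\item[(a)] $N^*(n,\sigma,\beta)\asymp\sigma^2\big(n+L\log(n/\beta)\big)$.
\item[(b)] $n\le N^*(n,1,\beta)\le n+5\log(2\sqrt n/\beta)$.
\item[(c)] Over $\mathcal S_2(1)$, the largest probability that $\hat\Sigma$ is singular equals
\[
\beta_0(N_s)=3(2/3)^{N_s}-2(1/2)^{N_s}.
\]
For $n=2$ and $\sigma=1$, a finite admissible radius exists if $\beta>\beta_0(N_s)$, and none exists if $\beta<\beta_0(N_s)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Reduction to singularity.}
Let $s$ be the supremum over $\mathcal S_n(\sigma)$ of the probability that $\hat\Sigma$ is singular. If $s>\beta$, no finite radius is admissible.

Conversely, suppose that no finite radius is admissible. Then there are $\mu_j\in\mathcal S_n(\sigma)$ with $\PP_{\mu_j}(\lmin(\hat\Sigma)\le1/j)>\beta$. The uniform tail bound makes this sequence tight, so a subsequence has a weak limit $\mu$. Uniform integrability and Fatou's lemma show that $\mu\in\mathcal S_n(\sigma)$. By the portmanteau theorem, $\PP_\mu(\lmin(\hat\Sigma)\le\delta)\ge\beta$ for every $\delta>0$, and hence $s\ge\beta$. Thus $s<\beta$ suffices for a finite radius.

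\emph{Time to reach full rank.}
Suppose that the samples drawn so far span a subspace of codimension $k$, and let $\Pi$ project onto its orthogonal complement. By the Cauchy--Schwarz inequality and \eqref{eq:q2}, the next sample raises the rank with probability
\begin{equation}\label{eq:rank}
\PP(\Pi\xi\ne0)\ge\frac{k^2}{\E\|\Pi\xi\|^4}\ge p_k:=\frac1{5\sigma^2(1+L/k)} .
\end{equation}
Consequently
\begin{equation}\label{eq:geom}
s\le\PP(T_1+\dots+T_n>N_s),
\end{equation}
where the $T_k\ge1$ are independent geometric variables with success probabilities $p_k$.

(a) Let $\delta=p_1/2$. Then $\E(1-\delta)^{-T_k}=(1-\delta/p_k)^{-1}\le e^{2\delta/p_k}$. By Markov's inequality, $s<\beta$ as soon as
\[
N_s>2\sum_{k=1}^np_k^{-1}+2p_1^{-1}\log(1/\beta).
\]
The right-hand side is $O(\sigma^2(n+L\log(n/\beta)))$.

For the thinned Gaussian, the probability of at least $n$ nonzero samples is at most $N_s/(\sigma^2n)$. Hence $N^*\ge(1-\beta)\sigma^2n$. Together with \eqref{eq:coupon}, this gives the lower bound.

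(b) The lower bound holds because $\hat\Sigma$ has rank at most $N_s$. For $\sigma=1$, comparing fourth-order terms in $\E\cosh(tv^\top\xi)\le e^{t^2\|v\|^2/2}$ gives $\E(v^\top\xi)^4\le3\|v\|^4$. Averaging over $v\sim\mathcal N(0,\Pi)$ yields $\E\|\Pi\xi\|^4\le k(k+2)$. We may therefore take $p_k=k/(k+2)$ in \eqref{eq:rank} and \eqref{eq:geom}. Then
\[
\prod_{k=1}^n\E(5/4)^{T_k-1}=\prod_{k=1}^n\frac{2k}{2k-1}\le2\sqrt n .
\]
So $s\le2\sqrt n\,(4/5)^{N_s+1-n}$, which is below $\beta$ for $N_s=n+\lfloor5\log(2\sqrt n/\beta)\rfloor$.

(c) With $p_1=1/3$ and $p_2=1/2$, the right-hand side of \eqref{eq:geom} is $\beta_0(N_s)$.

To attain it, put mass $1/2$ at the origin and mass $1/12$ at each vertex of a centered regular hexagon of radius $2$. For every unit vector $v$, the variable $v^\top\xi$ is symmetric and bounded by $2$, with second moment $1$ and fourth moment $3$. For $m\ge2$ its moment of order $2m$ is thus at most $3\cdot4^{m-2}\le(2m-1)!!$. Hence the distribution lies in $\mathcal S_2(1)$.

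The matrix $\hat\Sigma$ is singular exactly when all samples lie on one of three lines. Each line has mass $2/3$, and the lines meet only at the origin. Inclusion and exclusion gives $\beta_0(N_s)$.
\end{proof}

\subsection{Constraint satisfaction}
\begin{corollary}\label{cor:mpc}
Fix $\sigma\ge1$, $\kappa>0$ and $p,\alpha\in(0,1)$. Let $n\to\infty$ with $\sigma^2n/N_s\to\alpha$, let $U=\kappa\hat\Sigma$, and put $\kappa_\infty=(1-\sqrt\alpha)^{-2}$.
\begin{enumerate}
\item[(a)] If $\kappa>\kappa_\infty$, then with probability tending to one, uniformly over $\mathcal S_n(\sigma)$, every solution of \eqref{eq:mpc} is valid.
\item[(b)] Let $w$ be the thinned Gaussian and fix $\epsilon\in(0,1)$. There are instances with $O(n^2\log n)$ states and inputs, chosen before the data, such that with probability tending to one the solution has an index $i$ with
\begin{gather}
c_p\|m_i\|\ge(1+\epsilon)^{-1}\sqrt{\kappa_\infty/\kappa},\label{eq:invalid}\\
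\PP(u_{1,i}>1\mid\hat\Sigma)\ge\frac1{\sigma^2}\bar\Phi\Big(\frac{(1+\epsilon)c_p}\sigma\sqrt{\frac\kappa{\kappa_\infty}}\Big).\label{eq:viol}
\end{gather}
In particular, this solution is not valid if $(1+\epsilon)^2\kappa<\kappa_\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from \eqref{eq:main} with $\beta=1/n$. It also follows from \cite{webb}.

For (b), let $N'$ be the number of nonzero samples. Then $\sigma^2N'/N_s\to1$ and $n/N'\to\alpha$ in probability. Given $N'$, the matrix $\hat\Sigma$ is $\sigma^2N'/N_s$ times the empirical covariance of $N'$ standard Gaussian vectors. The extreme eigenvalues of the latter converge to $(1\pm\sqrt\alpha)^2$ when $n/N'\to\alpha$ \cite{baiyin}.

Take $\Gamma=\max\{5\kappa,2\kappa_\infty/\kappa\}$. With probability tending to one, $U\in\mathcal U$ and $\lmin(U)\le(1+\epsilon)\kappa/\kappa_\infty$. Theorem \ref{thm:mpc} then gives \eqref{eq:invalid}. Since $u_{1,i}=m_i^\top w_0$, its violation probability equals $\sigma^{-2}\bar\Phi(1/(\sigma\|m_i\|))$, which gives \eqref{eq:viol}.
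\end{proof}

\begin{remark}\label{rem:fixed}
Suppose instead that $J$ constraint directions are fixed before the data are drawn, with $J$ polynomial in $n$. Apply \eqref{eq:main} to each one-dimensional marginal with confidence parameter $\beta/J$. In the limit above, a radius tending to $1$ then covers all of these directions. The gap between $1$ and $\kappa_\infty$ is therefore caused by optimizing the feedback on the same data.
\end{remark}

\section{Numerical example}
\label{sec:example}
The numbers in this section are evaluations of the formulas above.

\subsubsection{Sample size}
The example in \cite{mark} has $n=2$, $\sigma=1$ and $\beta=0.05$, and the condition given there requires $516$ samples. We have
\[
\beta_0(10)=0.05007\ldots,\qquad\beta_0(11)=0.0337\ldots
\]
By Theorem \ref{thm:samples}(c), a finite radius exists for $11$ samples and not for $10$. Like the number $516$, this marks the point where a finite radius becomes available. We do not compute the radius at that point, and it may be large. Table \ref{tab} lists other confidence levels.

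\begin{table}[h]
\centering
\caption{Exact minimum sample size for $n=2$ and $\sigma=1$.}
\label{tab}
\begin{tabular}{l|cccc}
$\beta$&$0.1$&$0.05$&$0.01$&$0.001$\\\hline
$N^*$&$9$&$11$&$15$&$20$
\end{tabular}
\end{table}

\subsubsection{Constraint satisfaction}
Take Gaussian disturbances, $N_s=2n$ and $p=0.9$, so that $\kappa_\infty\approx11.66$. For large $n$, the radius $\kappa=1.1$ is enough for polynomially many fixed directions (Remark \ref{rem:fixed}). With optimized feedback, the lower bound \eqref{eq:viol} on the true violation probability tends, as $\epsilon\to0$, to $17.8\%$ for $\kappa=1.1$ and to $10.7\%$ for $\kappa=2$. Both exceed the permitted $10\%$, although the tightening \eqref{eq:soc} is conservative for Gaussian disturbances with known covariance.

\section{Conclusion}
For the sub-Gaussian ambiguity set of Mark and Liu, we have determined the optimal dimension-free correction to the radius and the minimum sample size, both up to absolute constants, and the exact sample size for their example. We have also shown that the optimized feedback of a polynomial-size problem can find the direction in which the covariance is most underestimated. When the sample size is proportional to the dimension, the limiting radius therefore cannot be lowered in general by requiring only that the computed policy be valid.

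\end{document}
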